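\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{pfof}[1]{\par\medskip\noindent{\bf PROOF of #1:}\ }
  {\hfill$\square$\par\medskip}
\newenvironment{pf}{\par\medskip\noindent{\bf PROOF:}\ }
  {\hfill$\square$\par\medskip}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}
\newcommand{\Image}{\operatorname{Im}}

\title{Consensus over Finite Fields by Restriction to the Image}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This note gives an elementary proof of a theorem of Pasqualetti, Borra,
  and Bullo: a linear network of $n$ agents with a row-stochastic matrix
  over $\F_p$ achieves consensus exactly when its characteristic
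  polynomial is $s^{n-1}(s-1)$. For $n\ge2$, an invertible matrix has
  neither property, while restricting a singular matrix to its image
  affects neither. One induction therefore proves both implications. The
  proof uses no cycle enumeration, no canonical form, no criterion for
  nilpotency, and no form of the Cayley--Hamilton theorem. It holds over
  every field if consensus is required in finite time, and it also yields
  the consensus time and value.
\end{abstract}

\section{Introduction}
In a consensus network, agents repeatedly combine the values of their
neighbors until all values agree. When an agent can store and send only
finitely many symbols, it is natural to form these combinations modulo a
prime $p$. This model is due to Pasqualetti, Borra, and Bullo \cite{PBB},
who apply it to averaging and to pose estimation. Their main theorem
\cite[Theorem 4.3]{PBB} says that a row-stochastic matrix
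$A\in\F_p^{n\times n}$ achieves consensus if and only if
$\det(sI-A)=s^{n-1}(s-1)$.

In this note we derive the theorem from one observation. After the first
iteration the state lies in the image of $A$, so the rest of the state
space can be discarded, and discarding it removes only a power of $s$ from
the characteristic polynomial.

\medskip\noindent
\textbf{Related work} The original proof of necessity counts cycles in the
transition graph on the $p^n$ states. It relies on primary decomposition,
on orders of polynomials over finite fields, and on the cycle structure
described by Elspas \cite{Elspas} and Hern\'andez Toledo \cite{Toledo}.
Sufficiency is proved separately, through a nilpotent block. Meng, Li, and
Xiao \cite{MLX} extend the theorem to synchronization, again by means of
the cycle structure; see \cite[Remark 3.1]{ZLZ}. Hengster-Movri\'c,
Lehk\'y, and Adib Yaghmaie \cite[Theorem 1]{HLY} give a proof by modal
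decomposition and the Jordan form.

The simplest earlier proof that we know is that of Zou, Li, and Zhu
\cite[Theorem 3.1]{ZLZ}, who also allow vector-valued agents. They pass to
the differences $x_i-x_1$, compute the matrix $M$ that governs these
differences, and quote the following \emph{nilpotency criterion}
\cite[Lemma 2.2]{ZLZ}:
\begin{quote}
  (N)\quad For a $k\times k$ matrix $M$, every trajectory of
  $z(t+1)=Mz(t)$ reaches $0$ if and only if $\det(sI-M)=s^k$.
\end{quote}
This criterion is classical, but it is also the consensus theorem itself
in other coordinates (Remark \ref{rem:comparison}).

The device we use is classical as well. Restricting a map to its image
until it becomes invertible underlies Fitting's lemma and the splitting
into nilpotent and bijective parts in \cite{Toledo}; see also
\cite[Lemma 2.1]{ZLZ}. The limiting subspace is known as the eventual
range \cite[Section 7.4]{LM} or eventual image \cite{Leinster}. Our
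identity \eqref{eq:block} is an elementary case of a fact about shift
equivalence that Leinster attributes to Williams
\cite[Proposition 7.9]{Leinster}, and induction on the image is the scheme
of Filippov's proof of the Jordan form \cite{Filippov}. None of these
results is assumed below.

\medskip\noindent
\textbf{Contributions} This note makes two contributions, both to the
proofs of known statements.

First, we observe that induction on the image applies directly to the
consensus problem. The resulting proof treats necessity and sufficiency
together. It dispenses with both the difference coordinates and the
criterion (N), and it needs only bases and elementary properties of
determinants.

Second, we show that the same reduction gives the consensus time and value
of \cite[Theorem 4.4]{PBB} without the Jordan form, and that it settles
the case of matrices that are not row-stochastic.

\medskip\noindent
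\textbf{Paper organization} Section \ref{sec:notation} lists the linear
algebra that we use, and Section \ref{sec:model} describes the model.
Section \ref{sec:analysis} contains the whole proof of the main theorem.
Section \ref{sec:application} gives the two by-products, and Section
\ref{sec:conclusion} closes the note.

\section{Notation and Preliminary Facts}\label{sec:notation}
Let $\F$ be a field, for instance the field $\F_p$ of integers modulo a
prime $p$. Let $\mc X$ be a vector space over $\F$ of finite dimension
$n$, and let $A:\mc X\to\mc X$ be linear. We write $\Image(A)$ for the
image of $A$, a subspace that $A$ maps into itself. The characteristic
polynomial $P_A(s)=\det(sI-A)\in\F[s]$ can be computed in any basis.
Besides the expansion of a determinant along a row, we use two facts:
\begin{itemize}
\item[(F1)] a basis of a subspace extends to a basis of $\mc X$;
\item[(F2)] if $A$ is invertible, then $\det A\ne0$, and if $A$ is
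  singular, then $\dim\Image(A)<n$.
\end{itemize}

\section{Model of a Consensus Network}\label{sec:model}
A network of $n$ agents has a state $x(t)\in\mc X=\F^n$ and a matrix of
weights $A=[a_{ij}]\in\F^{n\times n}$, and it evolves by
\begin{equation}\label{eq:iteration}
  x(t+1)=Ax(t),\qquad t=0,1,2,\dots
\end{equation}
Let $\one$ be the column of all ones. The matrix $A$ is
\emph{row-stochastic} if $A\one=\one$. It \emph{achieves consensus} if for
each $x(0)$ there is an $\alpha\in\F$ such that $x(t)=\alpha\one$ for all
sufficiently large $t$. Over $\F_p$ this covers both the asymptotic and
the finite-time definition in \cite{PBB}, because a convergent sequence in
a finite discrete set is eventually constant.

The entries of $\one$ play no role in these definitions. We therefore use
the same terms when $\mc X$ is any space of finite dimension and $\one$ is
any chosen nonzero vector in $\mc X$. This lets us pass to a subspace that
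contains $\one$.

\section{Analysis of Consensus by Restriction to the
  Image}\label{sec:analysis}
For $\mc X=\F_p^n$ and the all-ones vector, the next statement is exactly
\cite[Theorem 4.3]{PBB}.

\begin{theorem}{\bf\emph{(Polynomial criterion for
      consensus)}}\label{thm:main}
  Let $\mc X$ have finite dimension $n$ over a field, and let the linear
  map $A:\mc X\to\mc X$ fix the nonzero vector $\one$. Then these two
  conditions are equivalent:
  \begin{enumerate}
  \item $A$ achieves consensus, and
  \item $P_A(s)=s^{n-1}(s-1)$.
  \end{enumerate}
\end{theorem}

\begin{example}{\bf\emph{(Restricting a network to its image)}}
  Take the following row-stochastic matrices from \cite{PBB}:
  \[
    A=\begin{bmatrix}9&3&0\\1&9&2\\0&7&5\end{bmatrix}
    \text{ over }\F_{11},\qquad
    A'=\begin{bmatrix}2&1&1\\1&2&1\\1&2&1\end{bmatrix}
    \text{ over }\F_{3}.
  \]
  In each case $\one$ and the first column form a basis of the image. In
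  these bases the restrictions to the image are
  \[
    B=\begin{bmatrix}1&7\\0&0\end{bmatrix},\qquad
    B'=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
  \]
  The image of $B$ is spanned by $\one$, so $A$ achieves consensus in two
  steps, and $P_A(s)=s^2(s-1)$. The map $B'$ is invertible, so a
  disagreement that survives the first step of $A'$ survives forever, and
  $P_{A'}(s)=s(s-1)^2$. \hfill$\square$
\end{example}

\begin{pfof}{Theorem \ref{thm:main}}
  We use induction on $n$. If $n=1$, then $A=I$ and both conditions hold.
  Let $n\ge2$.

  \smallskip\noindent
  \emph{If $A$ is invertible, both conditions fail.} Condition (i) fails
  because $A^tx=\alpha\one=A^t(\alpha\one)$ forces $x=\alpha\one$, and not
  every $x$ is a multiple of $\one$. Condition (ii) fails because
  $P_A(0)=\det(-A)\neq0$.

  \smallskip\noindent
  \emph{If $A$ is singular, let $B$ be its restriction to $\Image(A)$.}
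  This space has dimension $r<n$ and contains $\one=A\one$, so the theorem
  holds for $B$. Every trajectory of $B$ is a trajectory of $A$, and every
  trajectory of $A$ is a trajectory of $B$ from time $1$ on. Hence (i)
  holds for $A$ if and only if it holds for $B$. In a basis of $\mc X$
  that starts with a basis of $\Image(A)$, the last $n-r$ rows of $A$
  vanish, so
  \begin{equation}\label{eq:block}
    P_A(s)=\det\begin{bmatrix}sI_r-B&*\\0&sI_{n-r}\end{bmatrix}
    =s^{n-r}P_B(s).
  \end{equation}
  Hence (ii) holds for $A$ if and only if $P_B(s)=s^{r-1}(s-1)$, which is
  (ii) for $B$. The theorem for $A$ follows.
\end{pfof}

\begin{remark}{\bf\emph{(Comparison with the proof through
      nilpotency)}}\label{rem:comparison}
  Given any $k\times k$ matrix $M$, form the row-stochastic matrix
  \[
    A=\begin{bmatrix}1&0\\ \one-M\one&M\end{bmatrix}.
  \]
  The differences $x_i-x_1$, $i\ge2$, evolve by $M$, and
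  $P_A(s)=(s-1)P_M(s)$. So (N) for $M$ says the same as Theorem
  \ref{thm:main} for $A$. The change of coordinates in \cite{ZLZ} thus
  restates the problem, and both implications remain to be proved inside
  (N). One is usually obtained from the Cayley--Hamilton theorem, and the
  other from a triangular form or from eigenvalues in an extension field.
  A reader who takes (N) for granted will find the proof in \cite{ZLZ}
  short too; the proof above is complete without it. One can also prove
  (N) by induction on the image (Section \ref{sec:general}), but that
  induction already proves Theorem \ref{thm:main}, and the change of
  coordinates becomes superfluous. \hfill$\square$
\end{remark}

\section{Application to Consensus Time and General Network
  Matrices}\label{sec:application}
This section draws two further conclusions from the reduction. Neither is
needed for Theorem \ref{thm:main}.

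\subsection{Consensus time and value}
The number of restrictions made in the proof is the consensus time. Draw
an edge from agent $i$ to agent $j$ when $a_{ji}\ne0$, and call an agent a
\emph{root} if every agent can be reached from it.

\begin{theorem}{\bf\emph{(Time and value of consensus)}}\label{thm:time}
  Let $A\in\F^{n\times n}$ be row-stochastic and achieve consensus, and
  let $T\ge0$ be the least integer with $\Image(A^{T+1})=\Image(A^T)$.
  Then
  \begin{enumerate}
  \item $T\le n-1$, and $T$ is the first time at which every trajectory
    is at a multiple of $\one$,
  \item $A^T=\one\pi$, where $\pi$ is the only row vector with
    $\pi A=\pi$ and $\pi\one=1$, so the consensus value is $\pi x(0)$,
    and
  \item every agent $i$ with $\pi_i\ne0$ is a root.
  \end{enumerate}
\end{theorem}

\begin{pf}
  The spaces $\Image(A^t)$ are nested, contain $\one$, and shrink strictly
  until $t=T$. Thus $T\le n-1$, and $\dim\Image(A^t)\ge2$ for $t<T$. The
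  restriction of $A$ to $\Image(A^T)$ is onto, hence invertible, and it
  achieves consensus. By the invertible case above, $\Image(A^T)$ has
  dimension one and is spanned by $\one$. This proves (i), and it shows
  that $A^T=\one\pi$ for some row vector $\pi$.

  From $A^TA=AA^T=\one\pi$ and $A^T\one=\one$ we get $\pi A=\pi$ and
  $\pi\one=1$. Any row vector $\rho$ with these two properties satisfies
  $\rho=\rho A^T=\rho\one\pi=\pi$, which proves (ii). Finally, if
  $\pi_i\neq0$, then $(A^T)_{ji}\ne0$ for every $j$. This entry is a sum
  over the walks of length $T$ from $i$ to $j$, so such a walk exists.
\end{pf}

The integer $T$ is the index of $A$, which \cite[Theorem 4.4]{PBB}
describes as the size of the largest Jordan block for the eigenvalue $0$.

\subsection{Matrices that need not be row-stochastic}\label{sec:general}
Without row-stochasticity the only further possibility is consensus at the
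origin, as noted in \cite[Lemma 3.2]{PBB} and \cite[Theorem 1]{HLY}.

\begin{theorem}{\bf\emph{(Consensus for an arbitrary matrix)}}
  A matrix $A\in\F^{n\times n}$ achieves consensus if and only if either
  $P_A(s)=s^n$, or $A\one=\one$ and $P_A(s)=s^{n-1}(s-1)$.
\end{theorem}

\begin{pf}
  We first prove (N) for linear maps, by the same induction. In dimension
  zero, where the characteristic polynomial is $1$, both sides of (N)
  hold. For an invertible map in positive dimension both fail, since no
  nonzero state reaches $0$ and the determinant is nonzero. For a singular
  map each side is equivalent to the same statement for the restriction to
  the image, because trajectories enter the image at time $1$ and because
  of \eqref{eq:block}.

  Sufficiency now follows from (N) and Theorem \ref{thm:main}. Conversely,
  let $A$ achieve consensus. If every consensus value is $0$, then
  $P_A(s)=s^n$ by (N). If some consensus value $\alpha$ is nonzero, then
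  $A(\alpha\one)=\alpha\one$ gives $A\one=\one$, and Theorem
  \ref{thm:main} applies.
\end{pf}

\section{Conclusion}\label{sec:conclusion}
For a row-stochastic map, consensus and the identity
$P_A(s)=s^{n-1}(s-1)$ are both unaffected by restriction to the image, and
for an invertible map each of them means that $n=1$. This is why they are
equivalent. Finiteness of the field serves only to identify asymptotic
with finite-time consensus. The field cannot, however, be replaced by an
arbitrary finite ring. Modulo $4$, the row-stochastic matrix
$\left[\begin{smallmatrix}1&0\\3&2\end{smallmatrix}\right]$ doubles
$x_2-x_1$ at each step and so achieves consensus, although its
characteristic polynomial is $(s-1)(s-2)\ne s(s-1)$.

\begin{thebibliography}{9}

\bibitem{PBB}
F.~Pasqualetti, D.~Borra, and F.~Bullo.
Consensus networks over finite fields.
{\em Automatica}, 50(2):349--358, 2014.
Statement numbers refer to the preprint arXiv:1301.4587, January 2013.

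\bibitem{Elspas}
B.~Elspas.
The theory of autonomous linear sequential networks.
{\em IRE Transactions on Circuit Theory}, 6(1):45--60, 1959.

\bibitem{Toledo}
R.~A. Hern\'andez Toledo.
Linear finite dynamical systems.
{\em Communications in Algebra}, 33(9):2977--2989, 2005.

\bibitem{MLX}
M.~Meng, X.~Li, and G.~Xiao.
Synchronization of networks over finite fields.
{\em Automatica}, 115:108877, 2020.

\bibitem{ZLZ}
S.~Zou, T.~Li, and J.~Zhu.
Synchronization of high-dimensional linear networks over finite fields,
2024. arXiv:2405.07558.

\bibitem{HLY}
K.~Hengster-Movri\'c, \v{S}.~Lehk\'y, and F.~Adib Yaghmaie.
Consensus and synchronization of multi-agent systems over finite fields --
graph topologies, 2026. arXiv:2604.14205.

\bibitem{LM}
D.~Lind and B.~Marcus.
{\em An Introduction to Symbolic Dynamics and Coding}.
Cambridge University Press, 1995.

\bibitem{Leinster}
T.~Leinster.
The eventual image, 2022. arXiv:2210.00302.

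\bibitem{Filippov}
A.~F. Filippov.
A short proof of the theorem on reduction of a matrix to Jordan form.
{\em Vestnik Moskov. Univ. Ser. I Mat. Meh.}, 26(2):18--19, 1971.

\end{thebibliography}

\end{document}
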